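# Distributed Stochastic Gradient Descent Can Converge to a Maximizer: Exact Step-Size Thresholds with an Application in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when distributed stochastic gradient descent (SGD), with gradient steps of order $k^{-\delta_2}$ and consensus weights of order $k^{-\delta_1}$, $0\le\delta_1<\delta_2\le1$, can converge to a point that centralized SGD avoids. We treat strict saddles (order $p=2$) and uniformly concave maximizers of order $p\ge3$ of Lipschitz, lower bounded objectives. The network is any connected undirected graph, and the gradient noise is additive, nondegenerate and Gaussian. Suppose the noise variance is constant and the objectives have Lipschitz gradients. Then the objective can be split among the agents so that they converge to such a point with positive probability if and only if $\delta_2<p\delta_1$ and $\delta_2-\delta_1<1/2$. With Lipschitz Hessians, the exact conditions are $2\delta_2<p\delta_1$ and $2\delta_2-\delta_1\le1$. We also find the thresholds for polynomially decaying variance. The construction works under sampling noise too. We give a classification problem with one tanh neuron in which, for suitable Robbins–Monro steps, centralized SGD approaches the infimum of the risk almost surely. Agents that hold one class each and start from zero converge, with high probability, to its global maximizer.

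## I. Introduction

When training data remain on the devices that collected them, the devices can learn a common model by alternating local stochastic gradient steps with averaging over their neighbors. This is meant to replace SGD on the pooled data. For non-convex losses, a good replacement must do more than find critical points. It must also avoid the saddles and maximizers that SGD avoids.

George, Yang, Bai and Gurram [1] analyze such a method with gradient steps $\alpha_k\propto k^{-\delta_2}$ and vanishing consensus weights $\beta_k\propto k^{-\delta_1}$. They assume

$$0<3\delta_1<\delta_2\le1,\qquad \delta_1+\delta_2>1,\tag{1}$$

and they allow the mini-batch size to vary with time. They obtain consensus for Lipschitz gradients, and mean-square convergence of the average gradient to zero for Lipschitz Hessians. Their Remark 1 leaves open whether the saddle avoidance of centralized SGD carries over. We ask how far such an extension can go.

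Centralized avoidance results go back to Pemantle [2] and Tarrès [3]. Raimond and Tarrès [4, Thm. 2.2.1, Prop. 2.2.2] allow a bias in the gradient. For noise of constant size and $\delta_2>1/2$, their results applied to the network average exclude concave maximizers when $\delta_2-\delta_1>1/2$, and nondegenerate maximizers when $\delta_2>2\delta_1$. Known examples of SGD converging to non-minimizers use noise that vanishes at the limit [5] or a nonsmooth objective [6].

The closest distributed result is due to Swenson, Murray, Poor and Kar [7]. For all $0<\delta_1<\delta_2\le1$ with $\delta_2>1/2$, they exclude saddles with nonsingular Hessian, provided the local objectives are $C^3$ and satisfy a condition on Hessian eigenvectors. Second-order guarantees with constant steps appear in [8], [9]. The penalty function behind [1] comes from [10], and [11], [12] study disagreement as an implicit regularizer. We know of no earlier example in which disagreement makes a maximizer attract SGD despite nondegenerate noise, and of no necessary condition on $(\delta_1,\delta_2)$ for avoidance.

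This paper makes three contributions.

1. We construct local objectives, with a prescribed average and on any connected undirected graph, that trap the agents at a saddle or maximizer. They differ from their average by sigmoids.
2. We prove that the resulting step-size region is exact for strict saddles and uniformly concave maximizers under additive Gaussian noise. The noise in [4], [7] is more general. Our avoidance result adds the boundary cases and the dependence on the order of the point and on smoothness.
3. We realize the trap with ordinary mini-batch sampling on class-specific data, the setting of the third experiment in [1].

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $w^j$ is the $j$th coordinate of $w\in\mathbb R^d$. The graph has $n\ge2$ nodes, adjacency entries $a_{ij}$ and Laplacian $\mathcal L$, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$ and pseudo-inverse $\mathcal L^+$. We write $\mathbf 1$ for the all-ones vector and $M=I_n-\frac1n\mathbf 1\mathbf 1^\top$. A stacked vector $\mathbf w=(w_1,\dots,w_n)$ has average $\bar w$ and disagreement $\tilde{\mathbf w}=(M\otimes I_d)\mathbf w$. Unnumbered constants $C$ may change from line to line.

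## II. Distributed Machine Learning

Agent $i$ has a local risk $f_i:\mathbb R^d\to\mathbb R$, and the network seeks to minimize

$$f=\frac1n\sum_{i=1}^nf_i .$$

We call $(f_1,\dots,f_n)$ a *split* of $f$. The two smoothness classes below are those of [1].

**Definition 1.** The class $\mathcal C_1$ consists of the lower bounded Lipschitz functions with Lipschitz gradient. The class $\mathcal C_2$ consists of those that also have a Lipschitz Hessian. A $\mathcal C_q$-split is a split with every $f_i\in\mathcal C_q$.

**Definition 2.** A critical point $w^*$ of $f$ is a *repeller of order 2* if $f$ is $C^2$ near $w^*$ and $\nabla^2f(w^*)$ has a negative eigenvalue. It is a *repeller of order $p$*, for an integer $p\ge3$, if there are $c,C>0$ such that, for $x,x'$ near $w^*$,

$$\|\nabla f(x)\|\le C\|x-w^*\|^{p-1},\qquad \langle\nabla f(x')-\nabla f(x),x'-x\rangle\le-c\|x'-x\|^p .$$

Repellers of order 2 are the strict saddles, including nondegenerate maximizers. Those of higher order are flat maximizers, such as the origin for $e^{-\|w\|^p}$. In dimension one, every local maximizer of a nonconstant analytic function is a repeller.

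## III. Distributed SGD

The algorithm of [1] is

$$w_i(k+1)=w_i(k)-\beta_k\sum_ja_{ij}\big(w_i(k)-w_j(k)\big)-\alpha_k\big(\nabla f_i(w_i(k))+\xi_i(k)\big).$$

Put $\mathcal W_k=I_n-\beta_k\mathcal L$ and $F(\mathbf w)=\sum_if_i(w_i)$. Then

$$\mathbf w_{k+1}=(\mathcal W_k\otimes I_d)\mathbf w_k-\alpha_k\big(\nabla F(\mathbf w_k)+\boldsymbol\xi_k\big),\qquad k\ge k_0.\tag{2}$$

The schedule in [1] has $k_0=1$. A larger $k_0$ simply shifts the schedule. Centralized SGD is $w^c_{k+1}=w^c_k-\alpha_k(\nabla f(w^c_k)+\bar\xi_k)$.

### A. Assumptions

**Assumption 1.** The graph is connected and undirected. The steps are $\alpha_k=ak^{-\delta_2}$ and $\beta_k=bk^{-\delta_1}$, with $a>0$, $0<b<1/\lambda_n$ and $0\le\delta_1<\delta_2\le1$.

Hence $\mathcal W_k$ has norm $1-\lambda_2\beta_k$ on $\mathbf 1^\perp$. Set

$$\kappa=\delta_2-\delta_1,\qquad\gamma_k=\alpha_k/\beta_k,\qquad\sigma_k=k^{-\nu/2},$$

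where $\nu\ge0$. Let $(\mathcal F_k)$ be the filtration of the run.

**Assumption 2.** The noise $\boldsymbol\xi_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\boldsymbol\xi_k\mid\mathcal F_k]=0$. For every $m\ge2$ there is $K_m$ with $\mathbb E[\|\boldsymbol\xi_k\|^m\mid\mathcal F_k]\le K_m\sigma_k^m$.

This covers mini-batches of $\lceil k^\nu\rceil$ independent samples with bounded gradients. For the converse we use a special case.

**Assumption 3.** The noise $\boldsymbol\xi_k$ is independent of $\mathcal F_k$ and has law $\mathcal N(0,\sigma_k^2\Sigma)$, with $\Sigma\succ0$.

## IV. Convergence Analysis

We first build the trap (Theorem 1). We then show that no split traps the agents outside the same range of exponents (Theorem 2). Theorem 3 combines the two. For $q\in\{1,2\}$ and an integer $p\ge2$, the range is given by two conditions:

$$p\kappa<(p-q)(\delta_2+\nu),\quad\text{equivalently}\quad q(\delta_2+\nu)<p(\delta_1+\nu);\tag{C1}$$

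$$2\kappa<1+\nu\ \text{ if }q=1,\qquad\delta_2+\kappa\le1\ \text{ if }q=2.\tag{C2}$$

The following heuristic explains them and is not used in the proofs. Minimize the penalty function $F(\mathbf w)+\mathbf w^\top(\mathcal L\otimes I_d)\mathbf w/(2\gamma)$ of [1] over the disagreement. To first order, the average then sees the objective

$$f(x)-\frac{\gamma}{2n}\,g(x)^\top(\mathcal L^+\otimes I_d)\,g(x),\qquad g(x)=(\nabla f_i(x))_{i\le n}.$$

So it is drawn to where the local gradients differ most. In class $\mathcal C_q$, this can turn $-\|x\|^p$ into $-\|x\|^p+\gamma\|x\|^q$, a well of depth $\gamma^{p/(p-q)}$. Condition (C1) says that the depth exceeds the temperature $\alpha_k\sigma_k^2$. Condition (C2) says that the well has enough time to act.

Let $s_1(t)=t/(1+|t|)$ be the softsign function and let $s_2(t)=\tanh t$. Fix any nonzero $v\in\mathbb R^n$ with $\mathbf 1^\top v=0$. For $\omega>0$, define

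$$f_i(w)=f(w)-v_i\sum_{j=1}^ds_q(\omega w^j).\tag{3}$$

If $f\in\mathcal C_q$, this is a $\mathcal C_q$-split. For $q=2$ it is analytic whenever $f$ is.

**Theorem 1.** *Suppose that Assumptions 1 and 2, (C1) and (C2) hold. Let $f\in\mathcal C_q$ satisfy*

$$\|\nabla f(w)-Hw\|_\infty\le C_f\|w\|_\infty^{p-1}\quad\text{for }\|w\|_\infty\le r_f,$$

*where $r_f>0$, $H$ is diagonal, $H\succeq-\mu I$ and $\mu\ge0$. Put*

$$\eta=\max\Big\{\frac1{p-q},\ \frac{\delta_2+\kappa-1}{\kappa}\Big\}.$$

*There is $\omega_0$, independent of the $K_m$, with the following property. For all $\omega\ge\omega_0$ and $m\ge1$ there are $C,C'$ such that every run of (2) on the split (3) with $\|\mathbf w_{k_0}\|_\infty\le\gamma_{k_0}$ satisfies*

$$\mathbb P\big(\|\mathbf w_k\|_\infty\le C\gamma_k^\eta\ \text{ for all }k\ge k_0\text{ with }\gamma_k\ge\mu\big)\ge1-C'k_0^{-m}.$$

*In particular, if $\mu=0$, all agents converge to $0$ with at least this probability. The constants depend on $f$ only through $C_f$, $r_f$ and the Lipschitz constant of $\nabla f$.*

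*Proof:* See Appendix B. ∎

After a change of coordinates, the case $(p,q)=(2,1)$ with $H=0$ applies to every critical point. The case $(p,q)=(3,2)$ with $\mu=0$ applies to every critical point with positive semidefinite Hessian.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold. Let $w^*$ be a repeller of order $p$ of $f$, and take any $\mathcal C_q$-split. If (C1) or (C2) fails, then $w^*$ has a neighborhood $U$ such that, from every start, almost surely $\bar w_k\notin U$ for infinitely many $k$. Centralized SGD has this property whether or not (C1) and (C2) hold.*

*Proof:* See Appendix C. ∎

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, and let $w^*$ be a repeller of order $p$ of $f\in\mathcal C_q$. Fix any $k_0$ and any initial condition. There is a $\mathcal C_q$-split under which all agents converge to $w^*$ with positive probability if and only if (C1) and (C2) hold.*

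*Proof:* Necessity follows from Theorem 2. For sufficiency, translate $w^*$ to $0$ and use (3). For every $k>k_0$, the vector $\mathbf w_k$ has an everywhere positive density, so $\|\mathbf w_k\|_\infty\le\gamma_k$ with positive probability. Apply Theorem 1 with $H=0$ and $\mu=0$ from a large such $k$. ∎

For constant noise variance ($\nu=0$), a trap therefore exists exactly in the following cases.

| Point | Lipschitz gradients | Lipschitz Hessians |
|---|---|---|
| Strict saddle | $\delta_2<2\delta_1$ | never |
| Repeller of order $p\ge3$ | $\delta_2<p\delta_1$ and $\delta_2-\delta_1<\frac12$ | $2\delta_2<p\delta_1$ and $2\delta_2-\delta_1\le1$ |

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold.*

1. *Let $\nu=0$ and $\delta_1>0$. Every repeller is almost surely avoided under every $\mathcal C_1$-split if and only if $\delta_2-\delta_1\ge1/2$. For $\mathcal C_2$-splits, the exact condition is $2\delta_2-\delta_1>1$. If $\nu=\delta_1=0$, every repeller is almost surely avoided in both classes.*
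2. *Let the steps satisfy (1). Every repeller is almost surely avoided if $\nu=0$, or if the split is in $\mathcal C_2$. If instead $\nu>\delta_2-2\delta_1$, for example $\nu=1$, then each critical point of each $f\in\mathcal C_1$ is a limit with positive probability under some $\mathcal C_1$-split.*

*Proof:* Condition (C1) holds for all large $p$ if $\delta_1>0$, and never holds if $\delta_1=\nu=0$. This gives part 1. Under (1),

$$2\kappa=(\delta_2-3\delta_1)+(\delta_1+\delta_2)>1.$$

So (C2) fails if $\nu=0$ or $q=2$. Finally, for $(p,q)=(2,1)$, (C1) reads $\delta_2<2\delta_1+\nu$ and implies (C2). The sufficiency argument of Theorem 3 then applies to any critical point. ∎

Thus, under Gaussian noise, the avoidance asked for in [1] holds at all repellers under the full hypotheses of that paper. Without its Hessian assumption, which [1] needs only for its last theorem, noise that decays as with linearly growing batches destroys avoidance.

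**Remark 1.** With Lipschitz Hessians a strict saddle is eventually left, but this can take long. Let $q=2$ and $\delta_2+\kappa<1$, and let (C1) hold with $p=3$. Take $H$ to be the Hessian at the saddle, with least eigenvalue $-\mu$. Theorem 1 holds the agents until $k$ is of order $\mu^{-1/\kappa}$, with constants uniform in $\mu$ for fixed Lipschitz constants. By that time, the linearized centralized recursion has amplified the unstable direction by

$$\prod_k(1+\mu\alpha_k)=\exp\Theta\big(\mu^{1-(1-\delta_2)/\kappa}\big),$$

which grows faster than every power of $1/\mu$ as $\mu\to0$.

## V. Application to Distributed Supervised Learning

Consider a single neuron $h(x;w)=s_q(x^1w+x^2)$, with input $x\in\mathbb R^2$ and weight $w\in\mathbb R$. We use the hinge loss, which equals $1-yh$ because $|h|<1$.

Let $n$ be even. Give agent $i$ a label $y_i\in\{\pm1\}$, with $\sum_iy_i=0$. It holds the input $(\omega,0)$ and the inputs $y_ix$ for $x\in\mathcal S_q$, all labeled $y_i$. Here

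$$\mathcal S_1=\{(\pm1,-1)\},\qquad\mathcal S_2=\{(\pm1,-\tfrac12\ln6),\ (\pm1,\tfrac12\ln\tfrac52)\}.$$

Each agent therefore has three or five samples from a single class. At step $k$ it draws $\lceil k^\nu\rceil$ of them uniformly with replacement. No noise is injected.

**Proposition 1.** *Suppose that Assumption 1 holds and $1/2<\delta_2<2\delta_1+\nu$. If $q=2$, suppose also that $2\delta_2-\delta_1\le1$. For all large $\omega$:*

1. *The pooled risk $f$ has $w=0$ as its only critical point and its global maximizer.*
2. *If all agents start from $0$ at time $k_0$, they all converge to $0$ with probability $1-O(k_0^{-m})$, for every $m$.*
3. *SGD on the pooled data, with the same steps and batch sizes, satisfies $f(w_k^c)\to\inf f$ almost surely from every start.*

*Proof:* See Appendix D. ∎

For the tanh neuron, one may take single samples and $(\delta_1,\delta_2)=(1/2,3/4)$. For the softsign neuron, one may take $(\delta_1,\delta_2,\nu)=(1/4,1,1)$, which satisfies (1).

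## VI. Conclusion

Differences between local objectives can make a saddle or maximizer attract distributed SGD. For strict saddles and uniformly concave maximizers under additive Gaussian noise, (C1) and (C2) describe exactly when this is possible. The traps persist under sampling noise, and one occurs in a small classification problem. Our splits are worst-case ones, centered at the critical point, and we make no claim about generic data. The converse for general martingale noise, and for other degenerate points, is not settled here.

## Appendix

### A. Useful Lemmas

Put $\pi_k=\prod_{t=k_0}^{k-1}(1-\lambda_2\beta_t/2)$. Then $\pi_k\to0$, and telescoping gives

$$\sum_{k\ge k_0}\beta_k\pi_k\le2/\lambda_2.\tag{4}$$

The first lemma is a standard estimate of Chung type.

**Lemma 1.** *Let $r\ge0$, and let $k_0$ be large in terms of $r$. Suppose that $y_k\ge0$ and $y_{k+1}\le(1-\lambda_2\beta_k)y_k+B\beta_kk^{-r}$ for $k_0\le k<T$. Then*

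$$k^ry_k\le\pi_kk_0^ry_{k_0}+4B/\lambda_2\qquad(k_0\le k\le T).$$

*Proof:* Since $k\beta_k\to\infty$, we have $(1+1/k)^r\le1+\lambda_2\beta_k/2\le2$ for large $k$. Hence

$$(k+1)^ry_{k+1}\le(1-\lambda_2\beta_k/2)k^ry_k+2B\beta_k.$$

The claim follows by induction. ∎

Define $\boldsymbol\zeta_{k_0}=0$ and $\boldsymbol\zeta_{k+1}=(\mathcal W_k\otimes I_d)\boldsymbol\zeta_k-\alpha_k(M\otimes I_d)\boldsymbol\xi_k$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and fix $\epsilon,m>0$. There is $C$ such that, for all large $k_0$ and each $t\ge k_0$, with probability at least $1-Ct^{-m}$,*

$$\|\boldsymbol\zeta_t\|\le t^\epsilon\gamma_t\sqrt{\beta_t}\,\sigma_t,\qquad\Big\|\sum_{k=t}^{l-1}\alpha_k\bar\xi_k\Big\|\le t^\epsilon\sqrt{l-t}\;\alpha_t\sigma_t\quad(t<l\le2t).\tag{5}$$

*Proof:* For martingale differences $X_k$ and $m'\ge2$, the Burkholder and Minkowski inequalities give $\|\sum X_k\|_{L^{m'}}^2\le C\sum\|X_k\|_{L^{m'}}^2$. The second sum in (5) thus has squared $L^{m'}$ norm at most $C(l-t)\alpha_t^2\sigma_t^2$.

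Likewise $\|\boldsymbol\zeta_t\|_{L^{m'}}^2\le Cy_t$, where $y_{k_0}=0$ and $y_{k+1}=(1-\lambda_2\beta_k)y_k+\alpha_k^2\sigma_k^2$. Lemma 1 gives $y_t\le C\gamma_t^2\beta_t\sigma_t^2$. Now apply Markov's inequality with $m'\epsilon\ge m+1$, and take a union bound over $l$. ∎

**Lemma 3.** *Let $w^*$ be a repeller of order $p$. There are an open ball $U\ni w^*$, a constant $c>0$ and an orthogonal projection $\Pi\ne0$, with $\Pi=I$ if $p\ge3$, for which the following holds. Put*

$$N(\Delta)=\|\Pi\Delta\|-\|(I-\Pi)\Delta\|.$$

*If $x,x'\in U$, $\Delta=x'-x$, $N(\Delta)\ge0$ and $\alpha>0$ is below a fixed constant, then*

$$N\big(\Delta-\alpha(\nabla f(x')-\nabla f(x))\big)\ge N(\Delta)+c\alpha\|\Delta\|^{p-1}.$$

*Proof:* For $p\ge3$ and $\Delta\ne0$, take the inner product with $\Delta/\|\Delta\|$ and use Definition 2.

For $p=2$, let $H=\nabla^2f(w^*)$. Let $\Pi$ project onto its negative eigenspace, and let $-\mu_0$ be its largest negative eigenvalue. If $\alpha\|H\|\le1$, then

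$$N((I-\alpha H)\Delta)\ge N(\Delta)+\alpha\mu_0\|\Pi\Delta\|\ge N(\Delta)+\alpha\mu_0\|\Delta\|/2 .$$

On a small ball, $\|\nabla f(x')-\nabla f(x)-H\Delta\|\le\mu_0\|\Delta\|/8$. Since $N$ is 2-Lipschitz, $c=\mu_0/4$ works. ∎

### B. Proof of Theorem 1

*Step 1: constants.* Put $u=\mathcal L^+v$, so that $\mathcal Lu=v$ and $\mathbf 1^\top u=0$. Define

$$\chi=v^\top u/n>0,\qquad C_0=\sqrt n+\|u\|,\qquad R=\frac{24C_0^2\|v\|}{n\chi}\ge24C_0,$$

$$\rho_k=R(\omega\gamma_k)^\eta,\qquad G_k=\chi\omega^{q+2}\gamma_k\rho_k^{q-1},\qquad\Lambda_k=\alpha_kG_k/2 .$$

Condition (C1) forces $p\ge q+1$, so $0<\eta\le1$. Thus $\rho_k\propto k^{-\theta}$ with $\theta=\kappa\eta\le1$. If $q=2$, (C2) gives $\eta=1/(p-2)$. We need two facts about the exponents:

$$1-\delta_2-\kappa+(2-q)\theta\ge0,\qquad\Gamma:=\delta_1+\nu-q\theta>0.\tag{6}$$

The first follows from the definition of $\eta$ if $q=1$, and from (C2) if $q=2$. The second is (C1) if $\eta=1/(p-q)$. Otherwise $q=1$ and $\theta=\delta_2+\kappa-1$, and the second is (C2).

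Fix $\omega\ge\max\{1,b/a\}$ so large that

$$\chi\omega^{q+1}\ge\max\{4^pC_fR^{p-q},\ 16,\ 48R/a\}.$$

We may assume that $k_0$ is large, since $C'$ can absorb the other values. In particular, assume $\omega\gamma_{k_0}\le1$ and $4\rho_{k_0}\le\min\{1,r_f\}$. Then, for $k\ge k_0$,

$$\rho_k\ge R\omega\gamma_k,\qquad C_f(4\rho_k)^{p-1}+4\gamma_k\rho_k\le G_k/2,\qquad\Lambda_k\ge24\rho_k/k.\tag{7}$$

The second inequality uses $\rho_k^{p-q}\le R^{p-q}\omega\gamma_k$. The third uses (6) and

$$\frac{k\Lambda_k}{\rho_k}=\tfrac12\chi\omega^{q+1}R^{q-2}a\,(\omega a/b)^{1-(2-q)\eta}\,k^{1-\delta_2-\kappa+(2-q)\theta}.$$

From now on, constants may depend on $\omega$, and $o(1)$ tends to zero as $k_0\to\infty$, uniformly in $k\ge k_0$. Take $\epsilon=\Gamma/4$. Since $\Gamma<\delta_1+\nu$, we have

$$k^\epsilon\sqrt{\beta_k}\,\sigma_k=o(1),\qquad k^\epsilon\alpha_k\sigma_k=o(\rho_k).\tag{8}$$

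By Lemma 2, (5) holds for all $t\ge k_0$ with probability $1-O(k_0^{-m})$. We work on this event.

Let $T$ be the first $k\ge k_0$ with $\|\mathbf w_k\|_\infty>4\rho_k$. Suppose, for a contradiction, that $T<\infty$ and $\gamma_T\ge\mu$. Fix a coordinate $j$. Let $x_k\in\mathbb R$ be the $j$th coordinate of $\bar w_k$, and let $z_k,\zeta_k\in\mathbb R^n$ collect the $j$th coordinates of $\tilde{\mathbf w}_k,\boldsymbol\zeta_k$.

*Step 2: the agents line up along $u$.* We have $\nabla f(0)=0$ and $s_q'(0)=1$. So, for $k<T$,

$$\partial_jf_i(w_i(k))=-\omega v_i+O(\rho_k).\tag{9}$$

Put $y_k=z_k-\omega\gamma_ku-\zeta_k\in\mathbf 1^\perp$. Since $\gamma_k\mathcal W_ku=\gamma_ku-\alpha_kv$, equations (2) and (9) give

$$y_{k+1}=\mathcal W_ky_k+\omega(\gamma_k-\gamma_{k+1})u+O(\alpha_k\rho_k).$$

The last two terms are $\beta_k\gamma_k\,o(1)$, and $\|y_{k_0}\|\le C_0\omega\gamma_{k_0}$. Apply Lemma 1 with $r=\kappa$, and bound $\zeta_k$ by (5) and (8). For $k\le T$, this yields

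$$\|z_k-\omega\gamma_ku\|\le\omega\gamma_k\big(C_0\pi_k+o(1)\big),\qquad\|z_k\|\le2C_0\omega\gamma_k\le\frac{2C_0}{R}\rho_k.\tag{10}$$

*Step 3: the average is pushed inward.* We have

$$x_{k+1}=x_k-\alpha_kD_k-\alpha_k\bar\xi_k^{\,j},\qquad D_k=\frac1n\sum_i\partial_jf_i(w_i(k)).$$

Suppose that $k<T$ and $x_k\ge\rho_k$. Both sigmoids satisfy

$$-s_q''(t)=2\,\mathrm{sgn}(t)\,|t|^{q-1}(1+O(|t|))\qquad(t\ne0).$$

By (10), each point between $x_k$ and $x_k+z_{k,i}$ equals $x_k(1+e)$ with $|e|\le2C_0/R\le1/12$. Using $\mathbf 1^\top v=0$ and the mean value theorem, the sigmoids contribute to $D_k$ the amount

$$-\frac\omega n\sum_iv_i\big[s_q'(\omega(x_k+z_{k,i}))-s_q'(\omega x_k)\big]=\frac{2\omega^{q+1}x_k^{q-1}}n\sum_iv_iz_{k,i}(1+e_i),$$

where $|e_i|\le3C_0/R$. By (10) and the choice of $R$,

$$\frac1n\sum_iv_iz_{k,i}(1+e_i)\ge\omega\gamma_k\Big(\chi-C\pi_k-o(1)-\frac{6C_0^2\|v\|}{nR}\Big)\ge\omega\gamma_k\Big(\frac\chi2-C\pi_k\Big).$$

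Since $\rho_k\le x_k\le1$, the sigmoids contribute at least $G_k-C\gamma_k\pi_k$.

The function $f$ contributes at least $-4\mu\rho_k-C_f(4\rho_k)^{p-1}$. This is at least $-G_k/2$, by (7) and $\mu\le\gamma_k$. Therefore

$$\alpha_kD_k\ge\Lambda_k-C\gamma_k^2\beta_k\pi_k.\tag{11}$$

Since $s_q''$ is odd, the same lower bound holds for $-\alpha_kD_k$ when $x_k\le-\rho_k$.

*Step 4: noise cannot cause an exit.* By (10), some coordinate has $|x_T|>3\rho_T$. The two signs are treated alike, so suppose $x_T>3\rho_T$.

Let $t-1$ be the last time before $T$ at which $x_k<\rho_k$. It exists because $|x_{k_0}|\le\gamma_{k_0}<\rho_{k_0}$. By (9), $D_{t-1}=O(\rho_{t-1})$. Together with (5) and (8), this gives $x_t\le2\rho_t$, and so $t<T$.

Put $l=\min\{T,2t\}$ and $S=\sum_{k=t}^{l-1}\Lambda_k$. We claim that

$$x_l+S/2\ge3\rho_t.\tag{12}$$

If $l=T$, then $\rho_k-\rho_{k+1}\le\rho_k/k$ and (7) give $S/2\ge3(\rho_t-\rho_T)$. If $l=2t$, then $x_l>0$ and $S\ge12\rho_{2t}\ge6\rho_t$. This proves (12).

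Let $\Xi=|\sum_{k=t}^{l-1}\alpha_k\bar\xi_k^{\,j}|$. Summing (11) and using (4), we obtain

$$x_l\le2\rho_t-S+C\gamma_t^2+\Xi.$$

Since $\gamma_t^2=o(\rho_t)$, it follows from (12) that

$$\Xi\ge\frac{\rho_t+S}2\ge\sqrt{\rho_t(l-t)\Lambda_{2t}}\ge C^{-1}t^{\Gamma/2}\sqrt{l-t}\;\alpha_t\sigma_t .$$

For large $k_0$ this contradicts (5), where $\epsilon=\Gamma/4$. ∎

### C. Proof of Theorem 2

We compare two runs driven by the same noise, as in [13]. One of them is steered by a control of bounded Girsanov cost, as in the method of generalized couplings [14]. The concluding zero–one argument follows [2].

*Step 1: disagreement.* Put $\hat\kappa=\kappa$ if $\delta_1+\nu>0$, and $\hat\kappa=\kappa(p-1)/p$ otherwise. Let $\hat\gamma_k=k^{-\hat\kappa}$.

Restart the run at a large time and apply Lemma 1 to $\|\tilde{\mathbf w}_k-\boldsymbol\zeta_k\|$, using that $\nabla F$ is bounded. Bound $\boldsymbol\zeta_k$ by Lemma 2 with a small $\epsilon$ and the Borel–Cantelli lemma. This gives a deterministic $C_1$ such that, almost surely, $\|\tilde{\mathbf w}_k\|\le C_1\hat\gamma_k$ for all large $k$.

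For the rest of the proof, (C1) means $p\hat\kappa<(p-q)(\delta_2+\nu)$, and (C2) is also read with $\hat\kappa$ in place of $\kappa$. One of them still fails. Indeed, if $\hat\kappa\ne\kappa$, then $\nu=0$ and $p\hat\kappa=(p-1)\delta_2$, so (C1) fails.

Take $U,c,\Pi,N$ from Lemma 3, and define

$$E_\tau=\{\bar w_k\in U\ \text{ and }\ \|\tilde{\mathbf w}_k\|\le C_1\hat\gamma_k\ \text{ for all }k\ge\tau\}.$$

It suffices to show that $\mathbb P(E_\tau)=0$ for all large $\tau$. The constants below do not depend on $\tau$ or on the state at time $\tau$.

*Step 2: coupling.* Start a second run from $\mathbf w'_\tau=\mathbf w_\tau$, with $\boldsymbol\xi_k$ replaced by $\boldsymbol\xi_k-\phi_k\mathbf 1\otimes e_k$. The numbers $\phi_k\ge0$ are deterministic, and only finitely many are nonzero. Put

$$\Delta_k=\bar w'_k-\bar w_k,\qquad Z_k=\|\tilde{\mathbf w}'_k-\tilde{\mathbf w}_k\|.$$

Then $\Delta_{k+1}=A_k+\alpha_k\phi_ke_k$, where

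$$A_k=\Delta_k-\frac{\alpha_k}n\sum_i\big(\nabla f_i(w_i'(k))-\nabla f_i(w_i(k))\big)$$

is $\mathcal F_k$-measurable. Choose $e_k=\Pi A_k/\|\Pi A_k\|$, or a fixed unit vector in the range of $\Pi$ if $\Pi A_k=0$. Then $N(\Delta_{k+1})=N(A_k)+\alpha_k\phi_k$.

Suppose that both runs satisfy the conditions defining $E_\tau$. In class $\mathcal C_q$,

$$\|\nabla f_i(x'+z)-\nabla f_i(x')-\nabla f_i(x+z)+\nabla f_i(x)\|\le C\|z\|\,\|x'-x\|^{q-1},$$

with the convention $0^0=1$. Apply this with $z=w_i(k)-\bar w_k$. Replacing $z$ by $w'_i(k)-\bar w'_k$ in the first term costs $O(Z_k)$. So Lemma 3 gives, whenever $N(\Delta_k)\ge0$,

$$N(\Delta_{k+1})\ge N(\Delta_k)+\alpha_k\big(c\|\Delta_k\|^{p-1}-C\hat\gamma_k\|\Delta_k\|^{q-1}-C_2Z_k+\phi_k\big).$$

The control does not enter the disagreement. Hence, for large $\tau$,

$$Z_{k+1}\le(1-\lambda_2\beta_k/2)Z_k+C\alpha_k\|\Delta_k\|.$$

Put $K=2(C_2+1)/\lambda_2$ and $Y_k=N(\Delta_k)-K\gamma_kZ_k$. Then $Y_\tau=0$ and $Y_k\le\|\Delta_k\|$. The sequence $\gamma_k$ is decreasing and is $O(\hat\gamma_k)$, and $U$ is bounded. Combining the last two displays, we find that whenever $Y_k\ge0$,

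$$Y_{k+1}\ge Y_k+\alpha_k\big(\psi_k(\|\Delta_k\|)+Z_k+\phi_k\big),\qquad\psi_k(\rho)=c\rho^{p-1}-C_3\hat\gamma_k\rho^{q-1}.\tag{13}$$

*Step 3: the control.* We choose $\phi_k$ so that

$$\sum_k\phi_k^2/\sigma_k^2\le C,\tag{14}$$

and so that (13) forces $Y_k\ge0$ for all $k\ge\tau$ and $\liminf Y_k>0$. Unspecified values of $\phi_k$ are zero. There are four cases.

(a) *$p=q=2$.* For large $\tau$ we have $\psi_k\ge0$. Take $\phi_\tau=\sigma_\tau$.

(b) *$q=2$, $p\ge3$, and (C2) fails.* Then $\sum\alpha_k\hat\gamma_k<\infty$. Since $\Pi=I$, we have $\|\Delta_k\|=Y_k+K\gamma_kZ_k$. For large $\tau$ we also have $C_3K\hat\gamma_k\gamma_k\le1$. So (13) gives

$$Y_{k+1}\ge(1-C_3\alpha_k\hat\gamma_k)Y_k+\alpha_k\phi_k.$$

Again take $\phi_\tau=\sigma_\tau$.

(c) *$q=1$ and (C2) fails.* Here $2\hat\kappa\ge1+\nu$. Either $\nu>0$ or $\hat\kappa<\delta_2$, so $\delta_2+\hat\kappa>1$.

Take $\phi_k=A\hat\gamma_\tau$ for $\tau\le k<2\tau$, with $A>C_3$. The sequence $Y_k$ increases on this interval, and

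$$Y_{2\tau}\ge(A-C_3)\tau\alpha_{2\tau}\hat\gamma_\tau.$$

Its total later decrease is at most $C_3\sum_{k\ge2\tau}\alpha_k\hat\gamma_k\le C\tau\alpha_{2\tau}\hat\gamma_\tau$. A large constant $A$ therefore suffices. The cost is at most $A^22^\nu\tau^{1+\nu-2\hat\kappa}\le A^22^\nu$.

(d) *$p>q$, (C2) holds, and (C1) fails.* Put

$$\varrho=(C_3\hat\gamma_\tau/c)^{1/(p-q)},\qquad B=C_3\hat\gamma_\tau\varrho^{q-1}=c\varrho^{p-1},\qquad\ell=\frac{\varrho}{B\alpha_\tau}.$$

For $k\ge\tau$, we have $\psi_k\ge-B$ on $[0,\infty)$ and $\psi_k\ge0$ on $[\varrho,\infty)$. The failure of (C1) gives $B\varrho=O(\alpha_\tau\sigma_\tau^2)$. For large $\tau$, $\ell=\varrho^{2-p}/(c\alpha_\tau)\ge1$. Moreover, (C2) gives $\ell=O(\tau)$, because

$$\ell=\frac1{C_3\hat\gamma_\tau\alpha_\tau}\ \ (q=2),\qquad\ell=\frac{B\varrho}{B^2\alpha_\tau}=O\Big(\frac{\sigma_\tau^2}{\hat\gamma_\tau^2}\Big)\ \ (q=1).$$

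So there is a constant $A\ge1$ such that $\alpha_k\ge\alpha_\tau/A$ and $\sigma_k\ge\sigma_\tau/A$ for $\tau\le k<\tau+\lceil\ell\rceil$. Take $\phi_k=(A+1)B$ on this interval.

By (13), $Y_k$ rises to at least $\ell B\alpha_\tau=\varrho$. After that, $\|\Delta_k\|\ge Y_k\ge\varrho$, so $Y_k$ never decreases. The cost is

$$O(\ell B^2/\sigma_\tau^2)=O\big(B\varrho/(\alpha_\tau\sigma_\tau^2)\big)=O(1).$$

In all four cases, $\|\Delta_k\|$ is eventually bounded away from zero. Since $\hat\gamma_k\to0$ and $U$ is bounded, $\psi_k(\|\Delta_k\|)$ is eventually bounded below by a positive constant. As $\sum\alpha_k=\infty$, (13) gives $Y_k\to\infty$. This contradicts $Y_k\le\operatorname{diam}U$. Hence the two runs cannot both satisfy the conditions defining $E_\tau$.

*Step 4: change of measure.* Condition on $\mathcal F_\tau$, and let $P$ be the conditional probability of $E_\tau$. Put $\mathbf c_k=\phi_k\mathbf 1\otimes e_k$ and $\Sigma_k=\sigma_k^2\Sigma$. Define

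$$\mathcal Z=\exp\sum_k\Big(\mathbf c_k^\top\Sigma_k^{-1}\boldsymbol\xi_k-\tfrac12\mathbf c_k^\top\Sigma_k^{-1}\mathbf c_k\Big).$$

Under $d\mathbb Q=\mathcal Z\,d\mathbb P$, the variables $\boldsymbol\xi_k-\mathbf c_k$ are independent with laws $\mathcal N(0,\Sigma_k)$. So the second run has under $\mathbb Q$ the law that the first has under $\mathbb P$. Successive conditioning and (14) give

$$\mathbb E\,\mathcal Z^{-1}\le\exp\Big(n\|\Sigma^{-1}\|\sum_k\phi_k^2/\sigma_k^2\Big)\le C.$$

By Step 3 and the Cauchy–Schwarz inequality,

$$P\le\mathbb P(\mathbf w'\text{ violates }E_\tau)\le\big(\mathbb E\,\mathcal Z^{-1}\big)^{1/2}\,\mathbb Q(\mathbf w'\text{ violates }E_\tau)^{1/2}\le C\sqrt{1-P}.$$

Thus $P\le1-\epsilon_0$ for a fixed $\epsilon_0>0$. For large $\tau_0$ and all $\tau\ge\tau_0$,

$$\mathbb P(E_{\tau_0}\mid\mathcal F_\tau)\le\mathbb P(E_\tau\mid\mathcal F_\tau)\le1-\epsilon_0 .$$

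By Lévy's zero–one law, the left side converges almost surely to the indicator of $E_{\tau_0}$. Hence $\mathbb P(E_{\tau_0})=0$.

For centralized SGD, (13) holds with $Z_k=0$ and $C_3=0$. The control in case (a) then works for all exponents. ∎

### D. Proof of Proposition 1

Since $s_q$ is odd, the local risks have the form (3), with $v_i=y_i/(|\mathcal S_q|+1)$ and

$$f(w)=1-\frac1{|\mathcal S_q|+1}\sum_{x\in\mathcal S_q}s_q(x^1w+x^2).$$

In particular, $f$ is even and does not depend on $\omega$.

For $q=1$,

$$f(w)=1+\tfrac13\big[s_1(1+w)+s_1(1-w)\big].$$

Its derivative is negative for $w>0$, because $s_1'(t)$ decreases in $|t|$. Also $f''(0)=-1/6$.

For $q=2$, put $X=\sinh^2w$ and use the identity

$$\tanh(c+w)+\tanh(c-w)=\frac{2\tanh c}{1+(1-\tanh^2c)X}$$

with $\tanh c=5/7$ and $\tanh c=3/7$. This gives

$$f(w)=1+\frac15\Big[\frac{70}{49+24X}-\frac{42}{49+40X}\Big]=1+\frac4{35}\Big(1+\frac{960X^2}{2401+3136X}\Big)^{-1}.$$

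Again $f'(w)<0$ for $w>0$, and the origin is a maximizer of order 4. This proves part 1.

For both $(p,q)=(2,1)$ and $(p,q)=(4,2)$, (C1) reads $\delta_2<2\delta_1+\nu$. It implies (C2) when $q=1$, and (C2) is assumed when $q=2$. The sample gradients are bounded, so Assumption 2 holds. Part 2 now follows from Theorem 1 with $H=0$ and $\mu=0$.

For part 3 we use two published results.

- By [15, Prop. 3], suppose that $f$ is lower bounded with Lipschitz gradient, the noise is unbiased with bounded conditional variance, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then almost surely $f(w^c_k)$ converges and $\nabla f(w^c_k)\to0$.
- By [4, Thm. 2.2.1], let $X_{k+1}=X_k+\alpha_kg_k+c_k\varepsilon_{k+1}$, with $g_k$ adapted, $\varepsilon_{k+1}$ martingale differences, $c_k>0$ and $\sum c_k^2<\infty$. Suppose that on the event $\{X_k\to0\}$ we eventually have $\langle X_k,g_k\rangle\ge0$, conditional variances of $\varepsilon_{k+1}$ bounded away from zero, and bounded conditional fourth moments. Then this event has probability zero.

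By the first result and part 1, almost surely $|w_k^c|$ tends to $0$ or to $\infty$. Apply the second with $g_k=-f'(w^c_k)$ and $c_k=\alpha_k/\sqrt{\lceil k^\nu\rceil}$. The variance condition holds because the input $(\omega,0)$ occurs with both labels and has gradients $\mp\omega$ at $w=0$. Hence $|w_k^c|\to\infty$ almost surely, and $f(w^c_k)\to1=\inf f$. ∎
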